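# Existence and tail behaviour of the limiting degree distribution in general preferential attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail of the degree distribution of a general preferential attachment (GPA) tree can be read off from its preference function $b$, provided that the degree distribution converges. Convergence is usually obtained from a Malthusian condition, which can fail even when $b$ is asymptotically linear. In this paper we remove that condition. For every $b$ with $\sum_k b(k)^{-2}<\infty$, we give a necessary and sufficient condition for a non-degenerate limiting degree distribution to exist. For non-decreasing $b$, it states that $b(k)-\lambda^*k$ is negligible compared with the expected size of the network at the time when its first node is expected to reach degree $k$, where $\lambda^*$ is an explicit growth rate. Consequently, we identify all non-decreasing preference functions that produce a limit with a regularly varying tail, or with a tail bounded below by a power. We also construct non-decreasing preference functions of linear order for which not even the proportion of leaves converges. One of them has a Malthusian parameter.

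## 1 Introduction

The degrees of a large network are commonly summarised by a single distribution, and there is a long debate on how often its tail follows a power law (Broido and Clauset 2019; Voitalov et al. 2019). Preferential attachment (Barabási and Albert 1999) offers a mechanism for such tails. In its general form, a node of degree $k$ attracts new edges in proportion to a preference function $b(k)$. Using rate equations, Krapivsky and Redner (2001) found that asymptotically linear functions lead to power laws.

Boughen et al. (2025) connected the GPA tree to discrete extreme value theory. Their main theorem states that, if $b$ is non-decreasing and $b(k+1)-b(k)\to c$, then the tail functional of Shimura (2012), evaluated at the limiting degree distribution, tends to $c/\lambda^*$. Here $\lambda^*$ is the Malthusian parameter of an associated branching process. For $c>0$ the limit is therefore regularly varying with tail index $\lambda^*/c$.

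This theorem presupposes that the Malthusian parameter and the limit exist. Boughen et al. take both to follow from $\sum_k1/b(k)=\infty$, but we will see that neither does. The convergence theorem they use, due to Rudas et al. (2007), requires Condition (2) below. It rests on the theory of Nerman (1981), which also covers some boundary cases but always requires a Malthusian parameter.

Much less is known outside this setting. Superlinear powers give a degenerate limit (Oliveira and Spencer 2005). The absence of a Malthusian parameter has been studied when nodes carry random fitnesses (Dereich et al. 2017; Iyer 2023). Without fitness, Iyer (2024) proved the existence of a persistent hub with no Malthusian assumption. Irregular preference functions have recently given counterexamples concerning explosion and persistence (Galganov and Ilienko 2026; Iyer 2026). To our knowledge, the literature contains neither a criterion for convergence of the degree distribution beyond the Malthusian setting, nor a non-decreasing preference function for which it fails to converge.

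We give such a criterion whenever $\sum_kb(k)^{-2}<\infty$. This is the strong preference regime of Dereich and Mörters (2009) and Banerjee and Bhamidi (2021). It contains every non-decreasing $b$ that could produce a polynomial tail, so the resulting characterisation of heavy tails needs no assumption other than monotonicity.

The proof reduces the question to a ratio limit for a renewal equation, which may be defective or have infinite mean. Problems of this kind go back to de Bruijn and Erdős (1953) and Garsia et al. (1962). Our main tool is a bound on renewal measures, uniform in time, that is obtained by permuting the steps of a renewal path.

Section 2 describes the model and states the results. Section 3 presents the examples, and Section 4 discusses what remains open. The longer proofs are collected in Appendix A.

## 2 General Preferential Attachment without a Malthusian Condition

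We first identify the only possible limit. We then determine when it is attained, and finally describe its tail.

### 2.1 The branching process and the only possible limit

Let $b:\{0,1,\dots\}\to(0,\infty)$, which is not assumed monotone unless we say so. The network starts from one node. Each new node sends one edge to an existing node, chosen with probability proportional to $b$ of its in-degree, which we call its degree. A leaf is a node of degree zero. Write $\bar F_n(k)$ for the proportion of nodes with degree greater than $k$ when there are $n$ nodes.

We say that a *limiting degree distribution exists* if every $\bar F_n(k)$ converges in probability, possibly to a random limit, and the limit of $\bar F_n(0)$ is almost surely positive. The last requirement excludes the degenerate case in which almost all nodes are leaves.

Following Rudas et al. (2007), we embed the model in continuous time. Let $E_0,E_1,\dots$ be independent standard exponential variables, and put
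$$S_k=\sum_{i<k}\frac{E_i}{b(i)},\qquad a_k=\mathbb ES_k=\sum_{i<k}\frac1{b(i)}.$$
Each node carries an independent copy of $(S_k)$, called its clock, and has its $k$th child at age $S_k$. Observed at its birth times, this branching process is the GPA tree. The Laplace transform of its reproduction measure is
$$\hat\rho(z)=\sum_{k\ge1}q_k(z),\qquad q_k(z)=\mathbb Ee^{-zS_k}=\prod_{i<k}\frac{b(i)}{z+b(i)}.\tag{1}$$
A root of $\hat\rho(z)=1$ is called the Malthusian parameter. One exists under the condition
$$1<\hat\rho(z)<\infty\quad\text{for some }z>0.\tag{2}$$
In general we use the growth rate familiar from Biggins (1995),
$$\lambda^*=\inf\{z>0:\hat\rho(z)\le1\}\in(0,\infty],\tag{3}$$
which equals the Malthusian parameter whenever there is one. If $\lambda^*<\infty$, define a distribution $F$ by
$$\bar F(k)=\prod_{i=0}^k\frac{b(i)}{\lambda^*+b(i)}.\tag{4}$$
Its mean is $\hat\rho(\lambda^*)$, which is at most one by monotone convergence. Theorem 1 of Rudas et al. (2007) gives $\bar F_n(k)\to\bar F(k)$ almost surely under Condition (2). Our first result shows that no other non-degenerate limit can occur, whatever the preference function.

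**Theorem 2.1.** *Let $b$ be any positive preference function. If $\bar F_n(0)$ converges in probability to an almost surely positive limit, then $\lambda^*<\infty$ and $\bar F_n(k)\to\bar F(k)$ in probability for every $k$.*

The proof is in Appendix A.2.

### 2.2 Existence of the limiting degree distribution

By Theorem 2.1, only the case $\lambda^*<\infty$ needs to be considered. In this subsection we assume
$$\lambda^*<\infty\qquad\text{and}\qquad\sum_{k\ge0}b(k)^{-2}<\infty.\tag{5}$$
Two deterministic functions enter the criterion. The first is $g(t)=\#\{k\ge1:a_k\le t\}$, the degree at age $t$ of a node whose waiting times equal their means. The second is the expected number $M(t)$ of nodes at time $t$, which is determined by $b$ through
$$\int_0^\infty e^{-zt}M(t)\,\mathrm dt=\frac1{z(1-\hat\rho(z))},\qquad z>\lambda^*.$$

**Theorem 2.2.** *Under Condition (5), the following are equivalent:*

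*(i) a limiting degree distribution exists;*

*(ii) $\bar F_n(k)\to\bar F(k)$ almost surely for every $k$;*

*(iii) $M(t+s)/M(t)\to e^{\lambda^*s}$ as $t\to\infty$, for every real $s$;*

*(iv) $g(t-s)=e^{-\lambda^*s}g(t)+o(M(t))$ as $t\to\infty$, for every $s>0$.*

*All four hold if*
$$b(k)=\lambda^*k+o\big(M(a_k)\big)\qquad\text{as }k\to\infty.\tag{6}$$
*When $b$ is non-decreasing, they are equivalent to (6).*

The proof is in Appendix A.4.

The ratio $k/M(a_k)$ is bounded (Appendix A.1), and it measures the share of the edges held by an old node of degree $k$. Informally, (6) requires a node with a positive share of the edges to grow at relative rate $b(k)/k\approx\lambda^*$. The criterion takes different forms according to whether a Malthusian parameter exists.

**Theorem 2.3.** *Let $b$ be non-decreasing and satisfy Condition (5).*

*(a) If $\hat\rho(\lambda^*)=1$, a limiting degree distribution exists if and only if $k=o(M(a_k))$.*

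*(b) If $\hat\rho(\lambda^*)<1$, it is sufficient for existence that $b(k)/k\to\lambda^*$. It is necessary that, for some sequence $k_j\to\infty$,*
$$b(\lfloor xk_j\rfloor)/k_j\to\lambda^*x\qquad\text{for every }x>0.$$

*(c) If $\hat\rho(\lambda^*)<1$ and $\lambda^*a_k=\log k+\beta\log\log k+O(1)$ for some $\beta>1$, a limiting degree distribution exists if and only if $b(k)/k\to\lambda^*$.*

The proof is in Appendix A.5.

### 2.3 Tail behaviour

The functional of Shimura (2012) is
$$\Omega(F,k)=\left(\log\frac{\bar F(k+1)}{\bar F(k+2)}\right)^{-1}-\left(\log\frac{\bar F(k)}{\bar F(k+1)}\right)^{-1}.$$
The next result assumes neither a Malthusian parameter nor the existence of a limit. Part (c) contains Theorems 2.1 and 2.2 of Boughen et al. (2025) on the limit of $\Omega$.

**Corollary 2.4.** *Let $b$ be any positive non-decreasing preference function.*

*(a) A limiting degree distribution exists and satisfies $\bar F(k)\ge k^{-\gamma}$, for some $\gamma$ and all large $k$, if and only if $\lambda^*<\infty$, $a_k=O(\log k)$ and (6) holds.*

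*(b) A limiting degree distribution exists and is regularly varying if and only if $b(k)/k\to c\in(0,\infty)$. The tail index is then $\lambda^*/c$. It exceeds one if $\hat\rho(c)>1$, and equals one otherwise.*

*(c) If $b(k+1)-b(k)\to c\in[0,\infty)$, a limiting degree distribution exists and $\Omega(F,k)\to c/\lambda^*$.*

*In each case the convergence to $F$ is almost sure.*

*Proof.* By Theorem 2.1, any limit is given by (4). Put $r_k=\log(1+\lambda^*/b(k))$, so that $-\log\bar F(k)=\sum_{i\le k}r_i$.

(a) As $b\ge b(0)$, we have $\sum_{i\le k}r_i\asymp a_{k+1}$. The tail bound is therefore equivalent to $a_k=O(\log k)$. In that case monotonicity gives $1/b(k)\le a_k/k=O(k^{-1}\log k)$, so Theorem 2.2 applies.

(b) Suppose that $b(k)\sim ck$. Then $q_k(z)$ is regularly varying in $k$ with index $-z/c$. Hence $\hat\rho$ is infinite on $(0,c)$ and finite on $(c,\infty)$, and it tends to zero at infinity. So $c\le\lambda^*<\infty$, with $\lambda^*=c$ exactly when $\hat\rho(c)\le1$. If $\lambda^*>c$, Condition (2) holds. If $\lambda^*=c$, then (6) holds because $k=O(M(a_k))$. In both cases the limit exists and has tail index $\lambda^*/c$.

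The converse is the classical monotone density argument (Bingham et al. 1987). The tail index $\gamma$ is at least one, since $F$ has finite mean. For $x>1$ we have $\sum_{k<i\le xk}r_i\to\gamma\log x$. As $r_k$ is non-increasing, letting $x\downarrow1$ gives $kr_k\to\gamma$. Thus $b(k)/k\to\lambda^*/\gamma$.

(c) Existence follows from (b) if $c>0$. If $c=0$, then $b(k)=o(k)$, so $\hat\rho$ is finite on $(0,\infty)$ and Condition (2) holds. The rest is the calculation of Boughen et al. We have $\Omega(F,k)=1/r_{k+2}-1/r_{k+1}$. If $b$ is bounded, then $1/r_k$ converges. Otherwise $1/r_k=b(k)/\lambda^*+1/2+o(1)$. ∎

Part (b) also shows that convergence of the increments of $b$ is not necessary for regular variation, as $b(k)=1+2\lfloor k/2\rfloor$ illustrates.

## 3 Examples

Both examples below are non-decreasing with $b(k)\asymp k$. They therefore meet the standing assumptions of Boughen et al. (2025).

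When $b(k)=O(k)$, any limit in probability of $\bar F_n(0)$ is almost surely positive (Appendix A.2). By Theorem 2.1, the absence of a limiting degree distribution then means that the proportion of leaves does not converge in probability.

### 3.1 No Malthusian parameter

For $0\le\delta\le1/2$, let
$$b(0)=\varepsilon,\qquad b(k)=\frac{k}{1+\delta\cos(\log k)+2/(1+\log k)}\quad(k\ge1).\tag{7}$$
Write the denominator as $d(\log k)$. Then $d'\le\delta<d$, so $b$ is increasing when $\varepsilon$ is small.

Summation gives $a_k=\log k+2\log\log k+O(1)$, and hence $q_k(z)\asymp e^{-za_k}\asymp(k\log^2k)^{-z}$. Thus $\hat\rho(z)=\infty$ for $z<1$, while $\hat\rho(1)=Q\varepsilon/(1+\varepsilon)$ for a finite $Q$ that does not depend on $\varepsilon$. For small $\varepsilon$ we obtain $\lambda^*=1$ and $\hat\rho(\lambda^*)<1$. There is no Malthusian parameter, a possibility raised by Iyer (2024, Remarks 2.5 and 2.13). Theorem 2.3(c) gives two outcomes.

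- If $\delta=0$, the degree distribution converges almost surely, and $\bar F(k)\asymp1/(k\log^2k)$.
- If $\delta>0$, however small, the proportion of leaves does not converge.

### 3.2 A Malthusian parameter but no limit

Widely separated bumps are the classical way to destroy a renewal ratio limit, as in the example of Dyson reported by Chung (1967). We adapt this device so that $b$ remains monotone. Let $\tau_j=2^{4^j}$ and
$$\varphi(t)=e^t\sum_{j\ge1}2^{-j}\operatorname{sech}\frac{t-\tau_j}2,\qquad b(k)=\frac1{\varphi^{-1}(k+2)-\varphi^{-1}(k+1)}\quad(k\ge1).$$
Each term $u$ of $\varphi$ has $(\log u)'\in[1/2,3/2]$ and $(\log u)''\ge-1/4$. Hence $\varphi$ is convex and $\varphi/2\le\varphi'\le3\varphi/2$. It follows that $b$ is non-decreasing on $k\ge1$, with $(k+1)/2\le b(k)\le3(k+2)/2$.

Appendix A.6 shows that $b(0)\in(0,1]$ can be chosen to make $\hat\rho(1)=1$, and that then
$$M(\tau_j)=O(g(\tau_j)).\tag{8}$$
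So $M(a_k)=O(k)$ along $k=g(\tau_j)$. By Theorem 2.3(a), the proportion of leaves does not converge, although a Malthusian parameter exists.

## 4 Conclusion and Discussion

We have determined when a GPA tree with $\sum_kb(k)^{-2}<\infty$ has a limiting degree distribution. This gives an unconditional description of the non-decreasing preference functions that generate polynomial tails.

The spliced model of Boughen et al. (2025) is exactly linear, with slope $\beta$, beyond its splice point. Hence $\hat\rho(\beta)=\infty$, Condition (2) holds, and the limit on which their likelihood is based does exist. More flexible families need care. Example (7) shows that a small change in $b(k)/k$ can fix the tail index at one, or leave no limit to fit.

Two questions are not settled here. The first is existence when $\sum_kb(k)^{-2}=\infty$ and Condition (2) fails. Theorem 2.1 still identifies the only candidate, and for non-decreasing $b$ this candidate is not bounded below by a power. The second is the extension of Theorem 2.2 to several edges per node, where the independence of subtrees is lost.

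## Appendix A Proofs and Derivations

### A.1 Notation and standard facts

Constants $c$ and $C$ may change from line to line.

Label the nodes in order of birth, with birth times $0=\sigma_1<\sigma_2<\cdots$ and clocks $(S^v_k)_k$. As in Nerman (1981), the clocks are independent and identically distributed, and $\sigma_v$ is determined by the clocks of nodes $1,\dots,v-1$. Let $N(t)$ be the number of nodes at time $t$. The functions $N$, $M$ and $g$ vanish for $t<0$. For $t\ge0$,
$$N(t)=1+\sum_{k\ge1}N_k(t-S_k),\tag{9}$$
where $(S_k)$ is the clock of the root and the $N_k$ are independent copies of $N$, independent of that clock.

Let $\mu=\sum_{k\ge1}\Pr(S_k\in\cdot)$. This measure has a positive density on $(0,\infty)$ and infinite total mass. Write $\mu(t)=\mu([0,t])$ and $(\mu*f)(t)=\int f(t-x)\mu(\mathrm dx)$, and let $U=\sum_{j\ge0}\mu^{*j}$. Then $M(t)=U([0,t])$ and
$$M=\mathbb I_{[0,\infty)}+\mu*M,\qquad \mathbb E\sum_ve^{-z\sigma_v}=\int e^{-zx}U(\mathrm dx)=\frac1{1-\hat\rho(z)}<\infty\quad(z>\lambda^*).\tag{10}$$
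In particular, $M(t)\le C_ze^{zt}$ for $z>\lambda^*$.

For the rest of this subsection assume (5). Since $e^{-\lambda^*a_k}\le q_k(\lambda^*)$, we have $a_k\to\infty$. The martingale $\Delta_k=S_k-a_k$ converges almost surely and in $L^2$ to a centred variable $\Delta$. Each $\Delta_k$ with $k\ge1$ is the sum of $S_1$ and an independent variable. So are $\Delta$ and any infimum or supremum of these $\Delta_k$. All of them therefore have densities bounded by $b(0)$.

It follows that $\Pr(\Delta_k\le0)\to\Pr(\Delta\le0)>0$. As $M(a_k)\ge k\Pr(\Delta_k\le0)$, we obtain $k=O(M(a_k))$.

Put $T=\sup_{k\ge0}(-\Delta_k)\ge0$. For $z>0$,
$$\mathbb Ee^{-z\Delta_k}=\prod_{i<k}\frac{e^{z/b(i)}}{1+z/b(i)}\le\exp\Big(\frac{z^2}2\sum_ib(i)^{-2}\Big).$$
Doob's inequality then gives
$$\Pr(T\ge y)\le C_ze^{-zy}\qquad(z>0,\ y\in\mathbb R).\tag{11}$$
Fix $A$ with $\Pr(\sup_k|\Delta_k|\le A)\ge1/2$, and let $H(t)=\sum_{k\ge1}M(t-a_k)=(U*g)(t)$. Then
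$$g(t)\le2\mu(t+A),\qquad\mu(t)\le\mathbb Eg(t+T),\qquad g(t)\le H(t)\le2M(t+A).\tag{12}$$

We use three classical results.

*Potter's bounds* (Bingham et al. 1987, Theorem 1.5.6). Let $G$ be non-decreasing, zero on $(-\infty,0)$ and at least one on $[0,\infty)$, with $G(t+s)/G(t)\to e^{\lambda s}$ for all $s$. For every $\epsilon>0$,
$$G(t-y)\le C_\epsilon e^{-\lambda y+\epsilon|y|}G(t)\qquad(t\ge0,\ y\in\mathbb R).\tag{13}$$

*Wiener's theorem* (Rudin 1991, Chapter 9). If $p\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, $\phi$ is bounded and measurable, and $p*\phi=0$, then $\phi=0$ almost everywhere.

*Deny's theorem* (Deny 1960; Rao and Shanbhag 1994, Chapter 2). Let $\mu$ be a locally finite measure whose support generates $\mathbb R$. Every non-negative locally integrable $h$ with $h=\mu*h$ almost everywhere agrees almost everywhere with a linear combination of the functions $e^{zs}$, for real $z$ such that $\int e^{-zx}\mu(\mathrm dx)=1$. If there is no such $z$, then $h=0$ almost everywhere.

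### A.2 Proof of Theorem 2.1

The link between degrees and birth times is the relation
$$\sigma_{\lfloor xn\rfloor}-\sigma_n\to\lambda^{-1}\log x\qquad\text{for every }x>0.\tag{14}$$

**Step 1: from leaves to birth times.** Let $L_n$ be the number of leaves, and suppose that $L_n/n\to\ell<1$ in probability. Let $Z_j$ be the total weight when there are $j$ nodes, and put $\pi_j=b(0)L_j/Z_j$. Then $L_{j+1}=L_j$ with conditional probability $\pi_j$, and $L_{j+1}=L_j+1$ otherwise.

The degrees sum to $j-1$, so at least $j-2L_j$ nodes have degree one. Hence there is $c\in(0,1/8)$ such that $\pi_j\le1/2$ whenever $L_j\le2cj$. On $\{L_n\le cn\}$ this applies to all $n/2\le j<n$. Comparison with a binomial variable gives $\Pr(L_n\le cn)\to0$, so $\ell>0$ almost surely. Put $\lambda=b(0)\ell/(1-\ell)$.

Given the past, $\sigma_{j+1}-\sigma_j$ is exponential with rate $Z_j$. Therefore
$$n-L_n-b(0)\sum_{j<n}L_j(\sigma_{j+1}-\sigma_j)$$
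is a martingale whose increments have bounded variance, and it is $o_P(n)$. Since $L_j$ is non-decreasing, for $x>1$ we obtain
$$\frac{x-1}{x\lambda}-o_P(1)\le\sigma_{\lfloor xn\rfloor}-\sigma_n\le\frac{x-1}\lambda+o_P(1).$$
Apply this $J$ times with ratio $x^{1/J}$, and let $J\to\infty$. This proves (14) in probability for $x>1$, and hence for all $x>0$.

We also record the fact used in Section 3. If $b(k)=O(k)$, then $Z_j\le Cj$, so $\pi_j\ge cL_j/j$. Since $n-L_n=\sum_{j<n}\pi_j+o_P(n)$, any limit $\ell$ of $L_n/n$ satisfies $1-\ell\ge c\ell$. Thus $\ell<1$ automatically.

**Step 2: $\lambda$ is constant.** By (9),
$$\Pr(\sigma_n>t+s)\le\Pr(S_K>s)+\Pr(\sigma_n>t)^K.$$
Given $\epsilon>0$, choose $K$ and then $s$ with $(1-\epsilon)^K+\Pr(S_K>s)\le\epsilon$. The $\epsilon$-quantile and the $(1-\epsilon)$-quantile of $\sigma_n$ then differ by at most $s$, for every $n$. Defining $u_n$ by $\mathbb E\tanh(\sigma_n-u_n)=0$, we conclude that $(\sigma_n-u_n)$ is tight.

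By (14), the variable $\lambda^{-1}\log x$ therefore lies, with probability at least $1-\epsilon$, in a deterministic interval whose length does not depend on $x$. Letting $x\to\infty$ shows that $\lambda$ is constant.

**Step 3: from birth times to degrees.** Node $v\le n$ has degree at least $k$ at time $\sigma_n$ exactly when $S_k^v\le\sigma_n-\sigma_v$. Divide $\{1,\dots,n\}$ into $J$ nearly equal intervals. On each interval but the first, bound $\sigma_n-\sigma_v$ above and below using (14), and apply the strong law of large numbers to the clocks. Letting $J\to\infty$ gives
$$\bar F_n(k-1)\to\int_0^1\Pr(S_k\le-\lambda^{-1}\log x)\,\mathrm dx=q_k(\lambda).$$
The convergence is in probability, and it is almost sure if (14) holds almost surely. Since $\sum_k\bar F_n(k)<1$, we have $\hat\rho(\lambda)\le1$. Hence $\lambda^*\le\lambda$.

**Step 4: $\lambda=\lambda^*$.** The sequence $u_n$ increases from $u_1=0$. For $\delta>0$, tightness shows that $\mathbb E\tanh(\sigma_n-u_n\pm\delta)$ is bounded away from zero, with sign $\pm$. With (14), this gives $u_{\lfloor xn\rfloor}-u_n\to\lambda^{-1}\log x$. Thus $G(t)=\#\{n:u_n\le t\}$ satisfies
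$$G(t+s)/G(t)\to e^{\lambda s},\qquad u_{G(t)}-t\to0.$$
By monotonicity, (14) holds locally uniformly in $x$. Inverting it at $n=G(t)$ gives, for every $s$,
$$\frac{N(t+s)}{G(t)}=e^{\lambda s}Y_t+o_P(1),\qquad Y_t=e^{-\lambda(\sigma_{G(t)}-t)},\tag{15}$$
where $(\log Y_t)$ is tight. In particular, for some $c>0$,
$$\Pr(N(t)\ge cG(t))\ge1/2\qquad(t\ge0).\tag{16}$$
So $M(t)\ge cG(t)/2=e^{(\lambda+o(1))t}$, and (10) gives $\lambda\le\lambda^*$. ∎

### A.3 Two lemmas on the renewal equation

From now on assume (5), and write $\lambda=\lambda^*$ and $\theta=\hat\rho(\lambda)\le1$.

The first lemma says that a part of the reproduction function that is small compared with $M$ remains so after summing over all generations. The direct bound $\epsilon\,U*M$ is not enough, because $(U*M)/M$ can be unbounded.

**Lemma A.1.** *As $\epsilon\downarrow0$,*
$$\omega(\epsilon):=\sup_{t\ge0}\frac1{M(t)}\int\min\{\epsilon M(t-x),\mu(t-x)\}\,U(\mathrm dx)\to0.$$

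*Proof.* Let $\Lambda=\sum_{r\ge0}\mu^{\otimes r}$, a measure on finite sequences $\mathbf x=(x_1,\dots,x_r)$, and put $|\mathbf x|=\sum_ix_i$. Then $U$ is the image of $\Lambda$ under $|\cdot|$, and $M(t)=\Lambda(|\mathbf x|\le t)$. On sequences of a given length with $|\mathbf x|\le t$, the measure $\Lambda$ is finite and invariant under permutations, and ties have measure zero. The relative order of the entries is therefore uniform.

Fix $B>0$ and an integer $J\ge4$. Each length $r<J$ contributes at most $\epsilon(\mu^{*r}*M)(t)\le\epsilon M(t)$ to the integral.

For $r\ge J$, let $m=m(\mathbf x)$ be the third largest of $x_1,\dots,x_J$, and put $z=t-|\mathbf x|$. Then
$$\min\{\epsilon M(z),\mu(z)\}\le\epsilon M(2B)\mathbb I\{z\ge0\}+\mu(z-B)+\mu((m,z])+\epsilon M(z)\mathbb I\{z\le2m\}.$$
Indeed, the first term suffices if $z\le2B$, and the last if $z\le2m$. Otherwise $z-B>m$, and the two middle terms sum to at least $\mu(z)$. We integrate the four terms against $\Lambda$.

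The first term gives at most $\epsilon M(2B)M(t)$.

The second gives at most $M(t-B)$. This is at most $M(t)/\mu(B)$, by (10).

The third gives the measure of the sequences $(x_0,x_1,\dots,x_r)$ with $r\ge J$, sum at most $t$, and $x_0>m(\mathbf x)$. Here $x_0$ is one of the three largest of $x_0,\dots,x_J$. By symmetry, the contribution is at most $3M(t)/(J+1)$.

The fourth gives at most $\epsilon$ times the $\Lambda\otimes\Lambda$-measure of the pairs $(\mathbf y,\mathbf x)$ with $|\mathbf y|+|\mathbf x|\le t$ and $|\mathbf y|\le2m(\mathbf x)$. Fix the length $p$ of $\mathbf y$, and concatenate $\mathbf y$ and $\mathbf x$. At most one entry of $\mathbf y$ exceeds $m(\mathbf x)$. So, among the first $p+J$ entries, at least three of the four largest lie in the last $J$ positions. By symmetry, such sequences have measure at most $4(J/(p+J))^3M(t)$. The sum over $p\ge0$ is at most $(4+2J)M(t)\le3JM(t)$.

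Altogether,
$$\omega(\epsilon)\le4\epsilon J+\epsilon M(2B)+\frac1{\mu(B)}+\frac3{J+1}.$$
Let $\epsilon\downarrow0$, and then $B,J\to\infty$. ∎

Call a sequence $t_n\to\infty$ *admissible* if $M(t_n+y)\le Ce^{2\lambda y}M(t_n)$ for all $n$ and all $y\ge0$. Put $H_K(t)=\sum_{k>K}M(t-a_k)$, so that $H_0=H$.

**Lemma A.2.** *Every admissible sequence has a subsequence along which, for all $K$ and all $s$ outside a countable set,*
$$\frac{M(t_n+s)}{M(t_n)}\to h(s),\qquad\frac{H_K(t_n+s)}{M(t_n)}\to w_K(s)=w(s)+\sum_{k>K}h(s-a_k).$$
*The functions $h$, $w_K$ and $w$ are finite, non-negative, non-decreasing and right-continuous. At every continuity point of $h$,*
$$h(s)=(\mu*h)(s)+\mathbb Ew(s-\Delta).\tag{17}$$

*Proof.* The limits $h$ and $w_K$ exist by Helly's theorem and (12). They satisfy $w_{K-1}-w_K=h(\cdot-a_K)$, and we let $w$ be the decreasing limit of the $w_K$.

Let $\Delta_K^-$ and $\Delta_K^+$ be the infimum and the supremum of $\Delta_k$ over $k>K$. By (10), for $t\ge0$,
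$$\mathbb EH_K(t-\Delta_K^+)\le M(t)-1-\sum_{k=1}^K\mathbb EM(t-S_k)\le\mathbb EH_K(t-\Delta_K^-).$$
Put $t=t_n+s$, divide by $M(t_n)$, and let $n\to\infty$ and then $K\to\infty$. By admissibility and (12), the integrands are bounded by $C_se^{2\lambda T}$, which is integrable by (11). The random shifts have densities, so they almost surely avoid the exceptional points. Finally, $\Delta_K^\pm\to\Delta$, and $w$ is almost surely continuous at $s-\Delta$. Dominated convergence gives (17). ∎

### A.4 Proof of Theorem 2.2

Clearly (ii) implies (i). We prove that (i) implies (iii), that (iii) and (iv) are equivalent, and that (iii) implies (ii). Condition (6) is treated last.

**(i) implies (iii).** Take $G$ from Step 4 of Appendix A.2. We need to pass to expectations in (15). We first show that
$$\sum_{k\ge1}G(t-a_k)\le CG(t).\tag{18}$$
On the event $\{\sup_k|\Delta_k|\le A\}$ for the root, (9) gives
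$$N(t+A)\ge c\sum_kG(t-a_k)I_k,\qquad I_k=\mathbb I\{N_k(t-a_k)\ge cG(t-a_k)\}.$$
The $I_k$ are independent of that event, and have mean at least $1/2$ by (16). A weighted average of them is at least $1/4$ with probability at least $1/3$. So $N(t+A)\ge(c/4)\sum_kG(t-a_k)$ with probability at least $1/6$. Tightness of $N(t+A)/G(t)$ proves (18).

Put $\Gamma(t)=\sup_{0\le x\le t}M(x)/G(x)$ and $X(x)=\sum_{k\ge1}M(x-S_k)$. For $0\le x\le t$, (18) and (13) give
$$X(x)\le\Gamma(t)\sum_kG(x+T-a_k)\le C\Gamma(t)G(x)e^{2\lambda T}.$$
Reveal the clocks one generation at a time. The increments of the conditional expectation of $N(t)$ are sums, over the nodes $v$ of a generation, of conditionally independent centred copies of $X$ evaluated at $t-\sigma_v$. By orthogonality, followed by (11), (13) and (10),
$$\operatorname{Var}N(t)=\int\operatorname{Var}X(t-x)\,U(\mathrm dx)\le C\Gamma(t)^2G(t)^2\int e^{-3\lambda x/2}U(\mathrm dx)\le C\Gamma(t)^2G(t)^2.$$

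Suppose that $\Gamma$ is unbounded. Then there are $t_j\to\infty$ with $M(t_j)/G(t_j)\ge\Gamma(t_j)/2\to\infty$. The variables $N(t_j)/M(t_j)$ have mean one and bounded variance, yet they tend to zero in probability by (15). This is impossible.

Hence $\Gamma$ is bounded, and $N(t)/G(t)$ is bounded in $L^2$. Now (15) gives $M(t+s)-e^{\lambda s}M(t)=o(G(t))$, and (iii) follows from (16).

**(iv) implies (iii).** Take an admissible sequence, with limits $h$ and $w$ as in Lemma A.2. Fix $s>0$ and write $Df(t)=f(t-s)-e^{-\lambda s}f(t)$. By (iv),
$$\epsilon_K:=\sup_{t\ge a_K}|Dg(t)|/M(t)\to0.$$
Also $|Dg|\le g$. The function $g_K=(g-K)^+=g-\min\{g,K\}$ vanishes before $a_K$. By (12),
$$|Dg_K(y)|\le K\,\mathbb I\{y\ge a_K\}+2\min\{\epsilon_KM(y+A),\mu(y+A)\}.$$
Since $H_K=U*g_K$, Lemma A.1 gives
$$|DH_K(t)|\le KM(t-a_K)+2\omega(\epsilon_K)M(t+A).$$
Thus, for $u$ outside a countable set,
$$|Dw_K(u)|\le Kh(u-a_K)+2\omega(\epsilon_K)h(u+A).$$
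The series $\sum_kh(u-a_k)$ converges and has non-increasing terms, so $Kh(u-a_K)\to0$. Hence $Dw=0$, everywhere by right-continuity. As $s$ was arbitrary, $w(u)$ is a multiple of $e^{\lambda u}$.

Equation (17) now reads $h(u)=(\mu*h)(u)+c_1e^{\lambda u}$ almost everywhere, with $c_1\ge0$. Iterating,
$$h(u)=(\mu^{*j}*h)(u)+c_1(1+\theta+\dots+\theta^{j-1})e^{\lambda u}.$$
Letting $j\to\infty$, we see that $h$ is the sum of a multiple of $e^{\lambda u}$ and a function $0\le h_0\le h$ with $h_0=\mu*h_0$ almost everywhere. The only possible real root of $\int e^{-zx}\mu(\mathrm dx)=1$ is $\lambda$. By Deny's theorem and monotonicity, $h$ is a multiple of $e^{\lambda u}$. It is continuous, so the convergence to $h$ holds at every point, and $h(0)=1$. This proves (iii) along every admissible sequence.

It remains to show that all sequences are admissible. Call an integer $t\ge0$ *good* if $M(t+j)\le e^{2\lambda j}M(t)$ for all integers $j\ge0$. Since $e^{-2\lambda t}M(t)\to0$, there are infinitely many good integers. They form an admissible sequence, so $M(t)/M(t-1)\to e^\lambda<e^{2\lambda}$ along them. Hence $t-1$ is good whenever $t$ is good and large. By backward induction all large integers are good, and so every sequence tending to infinity is admissible.

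**A consequence of (iii).** Assume (iii). By (13) every sequence tending to infinity is admissible, and $h(s)=e^{\lambda s}$. Equation (17) becomes
$$\mathbb Ew(s-\Delta)=(1-\theta)e^{\lambda s}.$$
The function $\phi(s)=e^{-\lambda s}w(s)-(1-\theta)/\mathbb Ee^{-\lambda\Delta}$ is bounded, by (12). It satisfies $p*\phi=0$, where $p(x)$ is $e^{-\lambda x}$ times the density of $\Delta$. The Fourier transform of $p$ takes the values
$$\mathbb Ee^{-z\Delta}=\prod_{i\ge0}\frac{e^{z/b(i)}}{1+z/b(i)},\qquad\operatorname{Re}z=\lambda.$$
By (5) this product converges absolutely, so it is non-zero. Wiener's theorem gives $\phi=0$. All subsequential limits therefore agree, and
$$w(s)=\frac{(1-\theta)e^{\lambda s}}{\mathbb Ee^{-\lambda\Delta}},\qquad\frac{H(t)}{M(t)}\to\kappa:=\sum_{k\ge1}e^{-\lambda a_k}+\frac{1-\theta}{\mathbb Ee^{-\lambda\Delta}}.\tag{19}$$

**(iii) implies (iv).** Let $t_n\to\infty$. Since $g\le H$, there is a subsequence along which $g(t_n+s)/M(t_n)\to\gamma(s)\le\kappa e^{\lambda s}$ at the continuity points of $\gamma$. In particular $\gamma(-\infty)=0$, so $\gamma$ is the distribution function of a locally finite measure on $\mathbb R$. Put $\psi(s)=\int M(s-x)\gamma(\mathrm dx)$.

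The function $M$ is continuous except at zero. If $s$ and $-B$ are not atoms of $\gamma$, then (19) gives
$$R_{n,B}(s):=\sum_{k\ge1:\,a_k\le t_n-B}\frac{M(t_n+s-a_k)}{M(t_n)}\to\kappa e^{\lambda s}-\int_{(-B,\infty)}M(s-x)\gamma(\mathrm dx).$$
Applying (iii) term by term shows that $R_{n,B}(s)=(e^{\lambda(s-s')}+o(1))R_{n,B}(s')$ as $B\to\infty$, uniformly in $n$. Hence $\kappa e^{\lambda s}-\psi(s)$ is a multiple of $e^{\lambda s}$, and $\psi(s)=c_2e^{\lambda s}$ for some $c_2\in[0,\kappa]$.

By (10), $\psi=\gamma+\mu*\psi$. So every sequence $t_n\to\infty$ has a subsequence along which
$$\frac{g(t_n+s)}{M(t_n)}\to c_2(1-\theta)e^{\lambda s}\qquad\text{for every }s,\tag{20}$$
where $c_2$ may depend on the subsequence. This proves (iv).

**(iii) implies (ii).** We show that $N(t)/M(t)$ converges almost surely to a positive limit. Let $P_k$ be the distribution function of $\Delta_k$, and define
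$$\zeta_k(y)=\sum_v\big(\mathbb I\{\Delta_k^v\le y-\sigma_v\}-P_k(y-\sigma_v)\big),\qquad\zeta^*(y)=\sup_{k\ge1}|\zeta_k(y)|.$$
The indicator is at most $\mathbb I\{T^v\ge\sigma_v-y\}$ for every $k$. By (10) and (11), for $z>\lambda$,
$$\mathbb E\sum_v\mathbb I\{T^v\ge\sigma_v-y\}\le C_ze^{zy}.\tag{21}$$
In particular $\mathbb E\zeta^*(y)\le Ce^{2\lambda y}$. Dominated convergence also shows that, for each $y$, the sequence $\zeta_k(y)$ converges almost surely as $k\to\infty$.

For $y\ge0$ we need a better bound, which we obtain by bracketing. Let $\Sigma=\sum_ib(i)^{-2}$, and let $R\ge1$ be an integer. Partition the indices $k\ge1$ into at most $R$ intervals, according to the value of $\lfloor R\Sigma^{-1}\sum_{i<k}b(i)^{-2}\rfloor$. For such an interval $I$, let $\Delta_I^-$ and $\Delta_I^+$ be the infimum and the supremum of $\Delta_k$ over $I$. Kolmogorov's inequality and the bound on densities give, for every $x$ and every $\eta>0$,
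$$\Pr(\Delta_I^-\le x<\Delta_I^+)\le2b(0)\eta+\frac\Sigma{R\eta^2}.$$
With $\eta=R^{-1/3}$, this is at most $CR^{-1/3}$. By (11) the same probability is at most $C_ze^{2zx}$. Taking the geometric mean bounds it by $C_zR^{-1/6}e^{zx}$.

Define $\zeta_I^\pm$ in the same way as $\zeta_k$, with $\Delta_I^\pm$ in place of $\Delta_k$. Then
$$\zeta^*(y)\le\sum_I\big(|\zeta_I^-(y)|+|\zeta_I^+(y)|\big)+C_zR^{-1/6}\sum_ve^{z(y-\sigma_v)}.$$
The summands of $\zeta_I^\pm(y)$ are martingale differences in $v$, so $\mathbb E\zeta_I^\pm(y)^2\le C_ze^{zy}$ by (21). Hence
$$\mathbb E\zeta^*(y)\le C_z\big(Re^{zy/2}+R^{-1/6}e^{zy}\big).$$
Choosing $R=\lceil e^{3zy/7}\rceil$ and $z=21\lambda/20$ gives $\mathbb E\zeta^*(y)\le Ce^{39\lambda y/40}$ for $y\ge0$. Together with the earlier bound for $y\le0$, this shows that
$$\mathbb E\int_{\mathbb R}\zeta^*(y)\,e^{-\lambda y+\lambda|y|/100}\,\mathrm dy<\infty.\tag{22}$$

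Every node other than the root is the $k$th child of some node, for some $k$. Therefore
$$N=\mathbb I_{[0,\infty)}+\mu*N+\sum_{k\ge1}\zeta_k(\cdot-a_k).$$
The last series is absolutely bounded by $N+\mu*N$, which is locally bounded and vanishes on $(-\infty,0)$. Solving this renewal equation and integrating gives
$$\int_0^tN(x)\,\mathrm dx=\int_0^tM(x)\,\mathrm dx+\int_{\mathbb R}\sum_{k\ge1}\zeta_k(y)M(t-y-a_k)\,\mathrm dy.$$

Divide by $M(t)$. The first term on the right tends to $1/\lambda$. For fixed $y$, each weight $M(t-y-a_k)/M(t)$ converges by (iii), and the sum of the weights converges by (19). Almost surely, $\zeta_k(y)$ converges in $k$ for almost every $y$, and for these $y$ the weighted sum converges. By (12) and (13), it is dominated by a constant times the integrand in (22).

Consequently $\lambda M(t)^{-1}\int_0^tN(x)\,\mathrm dx\to W$ almost surely and in $L^1$, with $\mathbb EW=1$. It follows that
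$$\frac1{M(t)}\int_t^{t+s}N(x)\,\mathrm dx\to W\,\frac{e^{\lambda s}-1}\lambda.$$
As $N$ is non-decreasing, letting $s\to0$ from both sides gives $N(t)/M(t)\to W$ almost surely.

By (9), $W\ge e^{-\lambda S_k}W_k$ for every $k$, where the $W_k$ are independent copies of $W$. Since $\Pr(W>0)>0$, this forces $W>0$ almost surely. Now $M(\sigma_n)\sim n/W$, so (iii) gives (14) almost surely. Step 3 of Appendix A.2 yields (ii).

**Condition (6).** Let $\tilde g$ be the piecewise linear function with $\tilde g(a_k)=k$ for $k\ge0$. Then $|\tilde g-g|\le1$, and the right derivative of $\tilde g$ at $t$ is $b(g(t))$.

If (6) holds, then $\tilde g'(t)-\lambda\tilde g(t)=o(M(t))$, because $a_{g(t)}\le t$ and $M(t)\to\infty$. Integrating the derivative of $e^{-\lambda x}\tilde g(x)$ over $[t-s,t]$ gives (iv).

Conversely, suppose that (iii) holds and that $b$ is non-decreasing, so that $\tilde g$ is convex. By (20), every sequence of indices $k\to\infty$ has a subsequence along which $\tilde g(a_k+s)/M(a_k)\to c_3e^{\lambda s}$ for all $s$. When convex functions converge to a differentiable limit, their one-sided derivatives converge too. So $k/M(a_k)\to c_3$ and $b(k)/M(a_k)\to\lambda c_3$ along the subsequence. This proves (6). ∎

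### A.5 Proof of Theorem 2.3

(a) If the limit exists and $\theta=1$, then (20) gives $g=o(M)$, and so $k=o(M(a_k))$. Conversely, $k=o(M(a_k))$ implies $g=o(M)$, and hence (iv).

(b) Sufficiency follows from (6), since $k=O(M(a_k))$.

For necessity, suppose that the limit exists. If $g=o(M)$, put $\epsilon_K=\sup_{t\ge a_K}g(t)/M(t)$, which tends to zero. Then $g_K(y)\le2\min\{\epsilon_KM(y+A),\mu(y+A)\}$, and Lemma A.1 gives $H_K(t)\le2\omega(\epsilon_K)M(t+A)$. This makes $w=0$, which contradicts (19) because $\theta<1$.

Hence (20) holds with $c_2>0$ along some sequence $t_j$. Put $k_j=g(t_j)$. For fixed $x>0$, (20) gives $a_{\lfloor xk_j\rfloor}\le t_j+O(1)$. Therefore $M(a_{\lfloor xk_j\rfloor})=O(k_j)$, and the claim follows from (6).

(c) By Theorem 2.2 and part (b), it is enough to prove that $M(a_k)=O(k)$. The hypothesis gives $g(t)\asymp e^{\lambda t}t^{-\beta}$ for large $t$. By (11) and (12), $\mu(t)\le Ce^{\lambda t}(1+t)^{-\beta}$ for $t\ge0$.

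Consider sequences of length $j\ge1$ with sum at most $t$. Those with sum at most $t/2$ have $\Lambda$-measure at most $e^{\lambda t/2}\theta^j$. Each of the others has an entry of at least $t/(2j)$, so together they have measure at most
$$j\int\mu(t-x)\,\mathbb I\{t-x\ge t/(2j)\}\,\mu^{*(j-1)}(\mathrm dx)\le Cj^{1+\beta}\theta^{j-1}e^{\lambda t}t^{-\beta}.$$
Since $\theta<1$, summing over $j$ gives $M(t)=O(g(t))$. ∎

### A.6 Derivation of Equation (8)

For any choice of $b(0)=\varepsilon>0$ we have $a_k=\varphi^{-1}(k+1)+O(1)$. So $g\le C\varphi$, and $g(t)\asymp\varphi(t)$ for large $t$. The bound (11) and the first two inequalities in (12) use only $\sum_kb(k)^{-2}<\infty$, and they give the same estimates for $\mu(t)$. In particular,
$$\hat\rho(1)=\int_0^\infty e^{-t}\mu(t)\,\mathrm dt<\infty.$$
Write $\hat\rho(1)=Q\varepsilon/(1+\varepsilon)$, where $Q$ does not depend on $\varepsilon$. Since $b(k)\ge1$ for $k\ge1$, we have $Q\ge2$. The choice $\varepsilon=1/(Q-1)\le1$ therefore keeps $b$ non-decreasing, and gives $\hat\rho(1)=1$ and $\lambda^*=1$.

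Let $j$ be large. Both $g(\tau_j)$ and $\mu(\tau_j)$ are at least $c2^{-j}e^{\tau_j}$, and
$$e^{-x}\mu(x)\le Ce^{-(x-\tau_{j-1})/2}+C2^{-j}e^{-(\tau_j-x)/2}\qquad(0\le x\le\tau_j).\tag{23}$$
We split the sequences counted by $M(\tau_j)=\Lambda(|\mathbf x|\le\tau_j)$ according to whether some entry exceeds $2\tau_j/3$.

On $[2\tau_j/3,\tau_j]$ the second term of (23) dominates. By (10), the sequences with such an entry have measure at most
$$\int_{[0,\tau_j/3]}\mu(\tau_j-x)\,(U*U)(\mathrm dx)\le C2^{-j}e^{\tau_j}\int e^{-3x/2}(U*U)(\mathrm dx)\le C2^{-j}e^{\tau_j}.$$

For the remaining sequences, let $\mu_j$ be the restriction of $\mu$ to $[0,2\tau_j/3]$. Then
$$\int e^{-x}\mu_j(\mathrm dx)\le1-e^{-\tau_j}\mu\big((2\tau_j/3,\tau_j]\big)\le1-c2^{-j}.$$
Put $\eta=\tau_j^{-1/2}$, and note that $\tau_{j-1}=\tau_j^{1/4}$. Split the next integral at $2\tau_{j-1}$, and apply (23) on unit intervals beyond that point. This gives
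$$\int(e^{\eta x}-1)e^{-x}\mu_j(\mathrm dx)\le(e^{2\eta\tau_{j-1}}-1)+Ce^{-\tau_{j-1}/4}+C\tau_je^{\sqrt{\tau_j}-\tau_j/6}=o(2^{-j}).$$
Hence $\int e^{-(1-\eta)x}\mu_j(\mathrm dx)\le1-c2^{-j-1}$. Summing a geometric series over the lengths, the remaining sequences have measure at most
$$C2^je^{(1-\eta)\tau_j}=o(2^{-j}e^{\tau_j}).$$
Thus $M(\tau_j)=O(2^{-j}e^{\tau_j})=O(g(\tau_j))$, which is (8). ∎
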